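# Counting change points that cannot be located: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the number $K$ of mean changes in a noisy sequence can be estimated with vanishing relative error. Existing methods count changes by finding them, which requires the energy of each change (squared jump times local spacing, over the noise variance) to diverge. We show that, when $K$ diverges, the count can be recovered at energies that tend to zero. Let $\rho$ be the ratio of the average spacing to the shortest permitted spacing, with $\log\rho=o(\log K)$. Under Gaussian noise, ratio-consistent estimation is possible if the energy is of larger order than $1/\log K$ and exceeds

$$\frac{\log_+^2(\rho/\log K)}{2\log K}$$

by a fixed factor greater than one. Both requirements are necessary, and the constant $2$ is exact. Large jumps at short spacings may be mixed freely with small jumps at long spacings. The estimator is the area under a curve built from ratios of moving averages. If $\rho$ grows at least as a power of $K$, approximate counting needs the same order of energy as exact recovery. For long segments, the results extend to unknown error laws and unknown variance, and the estimator also counts variance changes.

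## 1. Introduction

The number of changes in a long sequence is often of interest in itself, for example as a measure of how fragmented a genome is or how often a system switches state. It is almost always estimated by segmenting the data. The tools include penalized least squares (Yao, 1988), binary segmentation (Fryzlewicz, 2014), multiscale tests (Frick et al., 2014) and moving sums (Eichinger and Kirch, 2018).

The limits of this approach are well understood. Suppose there are $n$ observations and every segment has length at least $\alpha$. Energy of order $\log(n/\alpha)$ is necessary and sufficient for $\Pr(\hat K=K)\to1$; see Chan and Walther (2013), Wang et al. (2020) and Verzelen et al. (2023). The last paper and Cho and Kirch (2022) allow each change to have its own scale. Procedures that control the false discovery rate (Li et al., 2016; Davis and Walther, 2026) tolerate some errors, but they also work by finding individual changes.

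Our starting point is the PULSE criterion of Zhao, Zhu and Zhu (2020). It divides one smoothed difference of moving averages by another, so that each change leaves a pulse in a single curve. A ridge above the noise level prevents $0/0$, and the pulses are counted by thresholding. Those authors consider weak signals and a divergent $K$, the latter under the condition $n/(\alpha K)\to\infty$. They leave short spacings for further study. This suggests a question: how weak may the changes be if there are many of them, their spacings are unequal, and we want their number?

We answer it for the goal $\hat K/K\to1$. The answer is governed by the same ratio $\rho=n/(\alpha K)$.

| Goal | Energy required |
|---|---|
| $\hat K=K$ | order $\log(n/\alpha)$ (known) |
| Locate a non-vanishing fraction of the changes | at least $\log\rho-O(1)$ (Theorem 3.1) |
| $\hat K/K\to1$, when $\log\rho=o(\log K)$ | $\dfrac{\log_+^2(\rho/\log K)}{2\log K}$, and $\gg\dfrac1{\log K}$ (Theorem 2.1) |

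When the spacings are comparable, the energy needed thus falls from $\log K$ to just above $1/\log K$. Our curve has area close to one per change, and its total area can be estimated even when every pulse is lost in the noise.

The closest earlier results concern the number of nonzero entries of a Gaussian mean vector. Jin (2008) estimated it by Fourier deconvolution. Carpentier and Verzelen (2019) found the minimax separation rates up to constants. Their rates also contain a squared logarithm over a logarithm, where the numerator reflects the precision demanded. In that problem the functional is a sum over independent coordinates. Here the segments are unknown and changes at different scales interfere, which produces a new threshold even at fixed relative precision. Estimation without detection also occurs in multi-target detection (Bendory et al., 2019), and Hao et al. (2023) estimate the noise variance under frequent changes without segmenting. We know of no earlier determination of the threshold for ratio-consistent estimation of $K$.

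Several tools are borrowed. We remove noise bias with imaginary Gaussian noise (Stefanski, 1989), and one of our smooth indicators is the transform of the Kaiser window (Kaiser and Schafer, 1980). The lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2019). One step adapts the argument of Nisan and Szegedy (1994) on polynomial approximation of the OR function.

Section 2 builds the criterion and states the main theorems. Section 3 compares counting with locating for weak signals. Section 4 treats unknown error laws and variance changes, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Methodological Development

### 2.1 Notations

We observe
$$X_i=\mu_i+\sigma\varepsilon_i,\qquad 1\le i\le n .$$
Until Section 4, the $\varepsilon_i$ are independent $N(0,1)$ and $\sigma$ is known. The change points $z_1<\dots<z_K$ are the indices at which $\beta_k=\mu_{z_k+1}-\mu_{z_k}$ is nonzero. Put $z_0=0$, $z_{K+1}=n$ and
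$$\Delta_k=\min(z_k-z_{k-1},\,z_{k+1}-z_k).$$
For positive integers $\alpha,K_0$ and a number $\mathcal E>0$, define
$$\Theta=\{\mu:\ K\ge K_0,\ \ \Delta_k\ge\alpha\ \text{ and }\ \beta_k^2\Delta_k\ge\mathcal E\sigma^2\ \text{ for all }k\}.$$
The jumps have no upper bound, and $\alpha=1$ removes the spacing restriction. Write
$$\rho=\frac{n}{\alpha K_0},\qquad L=\log K_0,\qquad \mathcal E^*=\frac{\log_+^2(\rho/L)}{2\log(n/\alpha)},$$
where $\log_+=\max(\log,0)$. All parameters may depend on $n$. We always assume $K_0\to\infty$ and $\rho\ge3$. If $\log\rho=o(L)$, then $\log(n/\alpha)\sim L$.

We call $\Theta$ *countable* if some estimator satisfies
$$\sup_{\mu\in\Theta}\Pr(|\hat K/K-1|>\epsilon)\to0\qquad\text{for every }\epsilon>0 .$$

### 2.2 Criterion Construction

Take $\sigma=1$. Identify $x\in\mathbb R^n$ with the function equal to $x_i$ on $(i-1,i]$, and let $\|\cdot\|$ be the $L^2$ norm. Let $\eta\le1/10$ be the reciprocal of an integer, and put
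$$T=(1-6\eta)\sqrt L,\qquad \theta^2=(1-4\eta)\min(\mathcal E,L)/2,\qquad s=T\theta .$$
Let $\ell$ be the smallest of $\alpha,2\alpha,4\alpha,\dots$ that is at least $\eta^4\alpha L$. Set $a_j=(1+\eta)^j\ell/\eta$, and let $J\ge0$ be the first index with $a_J\ge\alpha\rho/\eta$.

*Moving Averages.* Fix a real location $t$. Cut $(t-a_0,t+a_0]$ into *inner cells* of length $\eta\alpha$. Add the *outer cells* $(t+a_{j-1},t+a_j]$ and $(t-a_j,t-a_{j-1}]$ for $1\le j\le J$. Let $P_t$ be the orthogonal projection that replaces $x$ by its average on each cell and by zero elsewhere. For an interval $(u,v]$ made of inner cells, define the quadratic form
$$r(u,v)^2=\min_{c}\int_u^v(P_tx-c)^2 .$$

*Differences of Averages.* With $\bar x(u,v]$ the average of $x$ on $(u,v]$, put
$$D_0=\bar x(t+\ell-\eta\ell,\,t+\ell]-\bar x(t-\ell,\,t-\ell+\eta\ell],$$
$$D_j=\bar x(t+a_{j-1},\,t+a_j]-\bar x(t-a_j,\,t-a_{j-1}],\qquad 1\le j\le J .$$
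The variation accumulated up to distance $a_j$ is measured by
$$R_0=r(t-a_0,t+a_0),\qquad R_j^2=R_{j-1}^2+\tfrac12(a_j-a_{j-1})D_j^2 .$$
Each $r$ and each $R_j$ is the norm of an orthogonal projection of $P_tx$.

*Smooth Indicators.* Let $S(w)=\sin\sqrt w/\sqrt w$, an entire function. Define
$$g(r)=1-S(\eta^2T^2r^2/4)^2,\qquad \phi(r)=\frac{S(T^2r^2-s^2)}{S(-s^2)} .$$
The function $g$ approximates $1\{r\ne0\}$. The function $\phi$ equals one at zero and is exponentially small for $r\ge\theta$.

*Objective Function.* Put
$$V_t=g\big(r(t-\ell,t+\ell)\big)\{1-\phi(R_0)\}+\sum_{j=1}^JW_j,\qquad W_j=\frac{D_0}{D_j}\{\phi(R_{j-1})-\phi(R_j)\},$$
$$F_t(x)=\frac{V_t}{2\ell}+\sum_{w\in\{\alpha,2\alpha,4\alpha,\dots,\ell\}}\frac{g\big(r(t-w,t)\big)\,g\big(r(t,t+w)\big)}{2w}. \tag{2.1}$$
No ridge is needed in $W_j$, because the expression in braces is divisible by $D_j^2$.

At the population level $x=\mu$, the term $V_t$ vanishes unless a change lies within $\ell$ of $t$. Near an isolated change, $D_0/D_j=1$ until the outer cells reach a neighbouring change. The sum then telescopes, and $V_t\approx1$. So the first term of (2.1) is a pulse of area about one, whatever the size of the jump. The second term restores the area lost when pulses overlap.

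*Sample Version.* The function $F_t$ extends to an entire function on $\mathbb C^n$. With $Z\sim N(0,I_n)$, define
$$\psi_t(x)=\mathbb E\,F_t(x+\mathrm iZ),\qquad \hat K=\int_{2a_J}^{n-2a_J}\psi_t(X)\,dt. \tag{2.2}$$
The statistic $\psi_t(X)$ is real and is unbiased for $F_t(\mu)$.

**Theorem 2.1.** *Assume $\log\rho=o(L)$, and fix $\delta\in(0,1)$.*

*(1) If $\mathcal EL\to\infty$ and $\mathcal E\ge(1+\delta)\mathcal E^*$, then $\Theta$ is countable. More precisely, if $\eta\to0$ slowly enough, the estimator (2.2) satisfies*
$$\sup_{\mu\in\Theta}\mathbb E(\hat K/K-1)^2\to0 .$$

*(2) If $\mathcal EL=O(1)$, or if $\mathcal E\le(1-\delta)\mathcal E^*$, then $\Theta$ is not countable.*

**Theorem 2.2.** *For every $a>0$ there is $c>0$ such that $\Theta$ is not countable when $\rho\ge K_0^a$ and $\mathcal E\le c\log(n/\alpha)$.*

**Remark 1.** In the regime of Theorem 2.2, $\mathcal E^*$ has order $\log(n/\alpha)$. A large multiple of this allows exact recovery (Verzelen et al., 2023). Hence $\mathcal E^*$ has the right order there too.

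**Remark 2.** Take $\alpha=1$, a fixed energy $\mathcal E$, and $K_0\sim n\exp(-c\sqrt{\log n})$ with $c>0$. Then the changes can be counted if $c<\sqrt{2\mathcal E}$ and cannot be counted if $c>\sqrt{2\mathcal E}$.

**Remark 3.** The threshold has a simple explanation. Averaging over $K_0$ changes allows deconvolution up to frequency $\sqrt L$. At that frequency, a change already counted at its own scale can be damped at coarser scales by the factor $\exp(-\sqrt{\mathcal EL/2})$. What remains is magnified by as much as $\sqrt{\rho/L}$, because fine-scale jumps are larger than coarse-scale ones. The two factors balance at $\mathcal E^*$. Part (2) shows that no estimator avoids this interference.

## 3. Weak signals case

If $\rho\to\infty$ and $\log\rho=o(L)$, then $\mathcal E^*=o(\log\rho)$. The next result therefore gives a wide range of energies at which the changes can be counted but not located.

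**Theorem 3.1.** *Assume $e^{\mathcal E}=o(\rho)$. Let $\hat{\mathcal Z}$ be any estimated set of at most $C_0K_0$ locations, with $C_0$ fixed. Then there is $\mu\in\Theta$ with $K\le K_0+1$ for which*
$$\mathbb E\,\#\{k:\operatorname{dist}(z_k,\hat{\mathcal Z})\le\Delta_k\}=o(K).$$

Many papers, including that of Zhao et al. (2020), impose a common lower bound on the jumps. Let $\Theta_\nu$ be the class with $K\ge K_0$, $\Delta_k\ge\alpha$ and $|\beta_k|\ge\nu$ for all $k$.

**Theorem 3.2.** *Assume $\log\rho=o(L)$. Then $\Theta_\nu$ is countable if and only if $\nu^2\alpha L/\sigma^2\to\infty$.*

**Remark 4.** The term $\mathcal E^*$ is absent here, so it is exactly the price of mixing scales. With bandwidth $\alpha_n\ll\alpha$, the PULSE ridge must dominate $\sqrt{\log n/\alpha_n}$, and a jump must be at least of the order of the ridge to trigger its threshold. For counting, it suffices that the jumps dominate $\sigma/\sqrt{\alpha\log K_0}$.

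## 4. Extension

For long segments, neither normality nor knowledge of $\sigma$ is needed. Let $\hat\sigma^2$ be the sample variance of $X_1,\dots,X_\alpha$. Let $\tilde K$ be (2.2) computed from $X/\hat\sigma$, with $(1-\eta)\mathcal E$ in place of $\mathcal E$. Set $\tilde K=0$ if $\hat\sigma=0$.

**Theorem 4.1.** *Let the $\varepsilon_i$ be i.i.d. with mean zero, variance one and fourth moment at most a fixed constant. Assume $\alpha\ge K_0$ and the conditions of Theorem 2.1(1). If $\eta\to0$ slowly enough, then $\tilde K/K\to1$ in probability, uniformly over $\sigma>0$, $\mu\in\Theta$ and the error law.*

The threshold remains sharp, since Gaussian errors are included. The condition $\alpha\ge K_0$ holds whenever $\alpha\ge\sqrt n$, and hence under the spacing assumption of Zhao et al. (2020).

**Remark 5.** In the variance model $X_i=\sigma_i\varepsilon_i$, suppose the errors are i.i.d. with a fixed law, and that $\log|\varepsilon_1|$ is nondegenerate with a finite fourth moment. Theorem 4.1 then applies to $\log|X_i|$ and counts the variance changes. The energies are $\Delta_k\log^2(\sigma_{z_k+1}/\sigma_{z_k})/\operatorname{Var}(\log|\varepsilon_1|)$. We do not claim that the constant is optimal in this model.

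## 5. Discussion

The logarithmic energy condition of change point theory is the cost of finding changes. Their number can be learned at a much lower energy, provided the spacings are not too unequal.

Several points remain open. The estimator takes the lower bounds $\alpha$, $K_0$ and $\mathcal E$ as inputs, and we have not studied adaptation to them. When $\rho$ is a power of $K_0$, we determine the order of the threshold but not its constant. The errors are assumed independent. Finally, the construction is tuned for the limit and the bounds converge slowly. We report no numerical study and make no claim about moderate samples.

## 6. Appendix

Except in Appendix F, $\sigma=1$. The constant $\eta$ is fixed and $n$ is large. The letter $C$ denotes an absolute constant and $C_\eta$ one that depends on $\eta$. All $o(1)$ terms are uniform over $\Theta$.

### Appendix A: Three lemmas for the criterion

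Here we assume $\log\rho=o(L)$ and $s\to\infty$. Note that $s\le L$, $\eta\ell\ge\alpha$ and $a_J\le C_\eta\alpha(\rho+L)$.

**Lemma 1.** *Let $r\ge0$.*

*(a) We have $g(0)=0$, $0\le g\le1$ and $1-g(r)\le4(\eta Tr)^{-2}$.*

*(b) We have $|\phi(r)|\le1$, $1-\phi(r)\le2T^2r^2/s$ and $r|\phi'(r)|\le Cs$. If $r\ge\theta$, then $|\phi(r)|+r|\phi'(r)|\le Cs^3e^{-s}$.*

*(c) For every real $x$ and $0\le i\le J$,*
$$\sum_{j>i}|W_j|\le C_\eta\sqrt{\rho/L}\ \sup_{r\ge R_i}r|\phi'(r)| .$$

**Proof.** Part (a) is immediate. The product formula for the sine gives
$$\phi(r)=\prod_{k\ge1}\Big(1-\frac{T^2r^2}{k^2\pi^2+s^2}\Big),\qquad\text{and}\qquad \sum_{k\ge1}\frac1{k^2\pi^2+s^2}\le\frac1{2s}.$$
For $r\le\theta$ all factors lie in $[0,1]$. Hence $1-\phi(r)\le T^2r^2/(2s)$ and $r|\phi'(r)|\le T^2r^2/s\le s$.

For $r\ge\theta$, put $w=T^2r^2-s^2\ge0$. Then
$$\phi(r)=\frac{s}{\sinh s}S(w),\qquad r\phi'(r)=\frac{2s}{\sinh s}(w+s^2)S'(w).$$
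Since $|S(w)|\le1$ and $|S'(w)|\le C/(1+w)$, part (b) follows.

For (c), Cauchy–Schwarz gives $|D_0|\le\{2/(\eta\ell)\}^{1/2}R_0$. Also $R_j-R_{j-1}\le(\eta a_{j-1}/2)^{1/2}|D_j|$. By the mean value theorem,
$$|W_j|\le(a_{j-1}/\ell)^{1/2}\sup_{r\ge R_{j-1}}r|\phi'(r)| .$$
Sum the geometric series, using $a_{J-1}<\alpha\rho/\eta$ and $\ell\ge\eta^4\alpha L$. ∎

**Lemma 2.** *Suppose that*
$$s^3e^{-s}\sqrt{\rho/L}\to0. \tag{A.1}$$
*Then, for $\mu\in\Theta$,*
$$\Big|\int_{2a_J}^{n-2a_J}F_t(\mu)\,dt-K\Big|\le\{C\eta+o(1)\}K .$$

**Proof.** Extend $\mu$ to $\mathbb R$ without adding changes. We first integrate over all of $\mathbb R$.

Suppose that $(u,v]$ is made of inner cells and contains $(z_k-h,z_k+h]$, where $h\le\Delta_k$. Each half of the latter interval contains whole cells of total length at least $h-2\eta\alpha$. Therefore
$$r(u,v)^2\ge\beta_k^2(h-2\eta\alpha)/2 . \tag{A.2}$$

*Step 1: the second term of (2.1).* The product with index $w$ vanishes unless both $(t-w,t)$ and $(t,t+w)$ contain a change. Consider a gap $(z_k,z_{k+1})$ of length $\gamma_k$, with $1\le k<K$. The points $t$ in this gap with that property form the interval
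$$A_w=\big(\max(z_k,z_{k+1}-w),\ \min(z_{k+1},z_k+w)\big).$$
Its length is $2\min(w,\gamma_k)-\min(2w,\gamma_k)$. Since $\gamma_k\ge\alpha$, telescoping gives
$$\sum_w\frac{|A_w|}{2w}=1-\min\Big(1,\frac{\gamma_k}{2\ell}\Big).$$

Let $t\in A_w$ be at least $3\eta\gamma_k$ from both ends of $A_w$. Apply (A.2) at $z_k$ with $h=3\eta\Delta_k$, and likewise at $z_{k+1}$. Both values of $r^2$ are at least $\eta\theta^2$, so the product is $1-o(1)$ by Lemma 1(a). The remaining points have total weight at most $\sum_{w>\gamma_k/2}6\eta\gamma_k/(2w)\le12\eta$. Up to an error $\{12\eta+o(1)\}K$, the second term therefore integrates to
$$\sum_{k=1}^{K-1}\Big\{1-\min\Big(1,\frac{\gamma_k}{2\ell}\Big)\Big\}. \tag{A.3}$$

*Step 2: the first term of (2.1).* Outside $\mathcal V=\bigcup_k(z_k-\ell,z_k+\ell)$ we have $D_0=0$ and $r(t-\ell,t+\ell)=0$, so $V_t=0$. Moreover,
$$\frac{|\mathcal V|}{2\ell}=1+\sum_{k=1}^{K-1}\min\Big(1,\frac{\gamma_k}{2\ell}\Big),$$
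and this adds to (A.3) to give exactly $K$.

At most $n/a_J\le\eta K_0$ changes have $\Delta_k>a_J$. It is therefore enough to prove two claims for $|t-z_k|<\ell$:

- $|V_t|\le C$;
- $V_t=1+o(1)$ if $\Delta_k\le a_J$ and $t$ is *central*, meaning $|t-z_k|\le(1-\eta)\ell$.

Write $r=r(t-\ell,t+\ell)$. For central $t$, (A.2) gives
$$r^2\ge\beta_k^2\min(\eta^2a_0,\Delta_k)/4 . \tag{A.4}$$

*Case 1: $\Delta_k\le a_0+\ell$.* Apply (A.2) with $h=\min(\Delta_k,a_0-\ell)\ge(1-2\eta)\Delta_k$ to get $R_0\ge\theta$. By Lemma 1 and (A.1), $V_t=g(r)+o(1)$. For central $t$, (A.4) gives $r^2\ge\eta^2\theta^2/4$, so $g(r)\to1$. Both claims follow.

*Case 2: $\Delta_k>a_0+\ell$.* Now $z_k$ is the only change among the inner cells. Hence $D_0=\lambda\beta_k$ with $0\le\lambda\le1$, and $\lambda=1$ for central $t$. Let $i\le J$ be the largest index with $a_i+\ell\le\Delta_k$. Then $D_j=\beta_k$ for $1\le j\le i$.

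If $i<J$, then $\Delta_k<(1+2\eta)a_i$. By (A.2) with $h=a_0-\ell$,
$$R_i^2\ge\beta_k^2(a_i-\ell-2\eta\alpha)/2\ge(1-2\eta)\beta_k^2a_i/2\ge\theta^2 .$$
So $\sum_{j>i}W_j=o(1)$ by Lemma 1 and (A.1). If $i=J$, this sum is empty. In either case
$$V_t=g(r)\{1-\phi(R_0)\}+\lambda\{\phi(R_0)-\phi(R_i)\}+o(1),$$
which is bounded.

If $\Delta_k\le a_J$ and $t$ is central, then $i<J$ and $\lambda=1$. Thus
$$1-V_t=\{1-g(r)\}\{1-\phi(R_0)\}+o(1).$$
Here $R_0^2\le\beta_k^2a_0/2\le2r^2/\eta^2$ by (A.4). By Lemma 1, the product is at most $16/(\eta^4s)$, which tends to zero.

*Step 3: the ends.* The steps above give $|F_t(\mu)|\le C/\alpha$, and $F_t(\mu)=0$ outside $[-\ell,n+\ell]$. Restricting the integral to $[2a_J,n-2a_J]$ changes it by at most $Ca_J/\alpha=o(K_0)$. ∎

**Lemma 3.** *The projection $P_t$ has rank $d\le9\eta^2L$. The function $\psi_t$ is entire, and for $x,y\in\mathbb R^n$,*
$$|\psi_t(x+\mathrm iy)|\le\alpha^{-1}K_0^{1/2-\eta}\exp(\sqrt L\,\|P_ty\|). \tag{A.5}$$
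*For Gaussian errors, $\mathbb E\psi_t(X)=F_t(\mu)$. For any independent errors, $\operatorname{Var}(\hat K)=o(K_0^2)$.*

**Proof.** There are $2\ell/(\eta^2\alpha)\le4\eta^2L$ inner cells and $2J\le2+4\eta^{-1}\log\rho=o(L)$ outer cells. This bounds $d$.

By Lemma 1, $|F_t|\le U:=C_\eta\sqrt{\rho L}/\alpha$ on $\mathbb R^n$. The identity
$$W_j=-\frac{T^2(a_j-a_{j-1})D_0D_j}{2S(-s^2)}\int_0^1S'\big(T^2\{(1-u)R_{j-1}^2+uR_j^2\}-s^2\big)\,du$$
shows that $F_t$ is entire.

At $x+\zeta y$ with $\zeta\in\mathbb C$, each form $r^2$ or $R_j^2$ has modulus at most $(\|P_tx\|+|\zeta|\|P_ty\|)^2$. Also $|S(w)|$ and $|S'(w)|$ are at most $e^{\sqrt{|w|}}$. So $\zeta\mapsto F_t(x+\zeta y)$ has exponential type at most $T'\|P_ty\|$, where $T'=(1+\eta)T\le(1-5\eta)\sqrt L$.

An entire function of exponential type $b$ that is bounded by $U$ on the real axis is bounded everywhere by $Ue^{b|\operatorname{Im}\zeta|}$ (Boas, 1954, Theorem 6.2.4). Hence
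$$|F_t(x+\mathrm iy)|\le Ue^{T'\|P_ty\|}.$$
The map $Z\mapsto\|P_tZ\|$ is 1-Lipschitz with mean at most $\sqrt d$. Gaussian concentration gives
$$\mathbb Ee^{T'\|P_tZ\|}\le e^{T'\sqrt d+T'^2/2}\le e^{(T'+\sqrt d)^2/2}\le K_0^{(1-3\eta)/2}.$$
Since $\alpha U=K_0^{o(1)}$, this proves (A.5). It also justifies differentiation under the expectation, so $\psi_t$ is entire.

For Gaussian errors, the law of $\varepsilon+\mathrm iZ$ is unchanged by multiplication by $e^{\mathrm i\varphi}$. Averaging over $\varphi$ and using the mean value property gives $\mathbb EF_t(\mu+\varepsilon+\mathrm iZ)=F_t(\mu)$.

Finally, $\psi_t(X)$ and $\psi_{t'}(X)$ are independent when $|t-t'|>2a_J+1$. Therefore
$$\operatorname{Var}(\hat K)\le n(4a_J+2)\alpha^{-2}K_0^{1-2\eta}\le C_\eta\,\rho(\rho+L)K_0^{2-2\eta}=o(K_0^2).\qquad∎$$

### Appendix B: Proof of Theorem 2.1(1)

We have $\mathcal E^*=o(L)$ and $\log(n/\alpha)\sim L$. So for every sufficiently small fixed $\eta$, $s\to\infty$ and eventually
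$$s\ge(1+\delta/4)\cdot\tfrac12\log_+(\rho/L).$$
These two facts imply (A.1). Lemmas 2 and 3 give
$$\limsup_{n\to\infty}\ \sup_{\mu\in\Theta}\mathbb E(\hat K/K-1)^2\le C\eta^2 .$$
A diagonal choice of $\eta\to0$ completes the proof. ∎

### Appendix C: Two lemmas for the lower bounds

Let $H$ be an integer with $\alpha\le H\le n/(2K_0+2)$. A *pattern* is a step function $f$ on $(-H,H]$ with jumps at integers, and $N(f)$ is its number of jumps. It is *admissible* if its jumps meet the spacing and energy conditions of $\Theta$, with $\pm H$ counted as neighbours.

Let $p_f$ be the Gaussian density on $\mathbb R^{2H}$ with mean $f$ and identity covariance. For a signed measure $\Xi$ on patterns, write $p_\Xi=\int p_f\,d\Xi$ and $\Xi(N)=\int N\,d\Xi$, and let $\|\Xi\|$ be its total variation.

**Lemma 4.** *Let $\Xi$ and $\Upsilon$ be finitely supported on admissible patterns. Suppose that $\Xi$ has total mass zero and $\|\Xi\|\le2$, and that $\Upsilon$ is positive with $0<\|\Upsilon\|\le1$. Assume also:*

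*(a) $\liminf|\Xi(N)|>0$, $(|\Xi|+\Upsilon)(N)=O(1)$ and $(|\Xi|+\Upsilon)(N^2)=o(K_0)$;*

*(b) $p_\Xi=h_1+h_2$, with $\int|h_1|+\int h_2^2/p_\Upsilon=o(1/K_0)$.*

*Then $\Theta$ is not countable.*

**Proof.** Complete $(\Xi_\pm+\Upsilon)/2$ to probability measures $\Pi_\pm$ by adding equal masses at the zero pattern. Then
$$|p_{\Pi_+}-p_{\Pi_-}|\le\max(|h_1|,|h_2|),\qquad p_{\Pi_+}+p_{\Pi_-}\ge p_\Upsilon .$$
Since $(\sqrt a-\sqrt b)^2\le\min\{|a-b|,(a-b)^2/(a+b)\}$, the squared Hellinger distance between the two mixtures is $o(1/K_0)$.

Concatenate $K_0$ independent patterns from $\Pi_+$, or from $\Pi_-$, and fill the rest of the sample with one constant block. Add $jB$ on block $j$, where $B$ is deterministic and so large that every junction is a jump of size at least $\sqrt{\mathcal E}$. The resulting mean lies in $\Theta$, and $K=K_0+\sum_jN(f_j)$.

The two laws of the data have total variation distance $o(1)$. By (a) and Chebyshev's inequality, $K/K_0=1+\Pi_\pm(N)+o_p(1)$ under the respective priors. The two centres are bounded and stay apart. A uniformly ratio-consistent estimator would therefore distinguish the two laws, which is impossible. ∎

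We use two groups of classical facts.

- *Polynomial inequalities* (see Borwein and Erdélyi, 1995). Let $P$ have degree at most $M$, with $|P|\le1$ on $[-1,1]$. On that interval, $|P'(x)|\le M^2$ (Markov) and $|P'(x)|\le M/\sqrt{1-x^2}$ (Bernstein). For real $|x|>1$, $|P(x)|\le(|x|+\sqrt{x^2-1})^M$ (Chebyshev).
- *Duality.* Consider a finite-dimensional space of continuous real functions on a compact set, with the supremum norm. A linear functional of norm at most $B$ on it is integration against a finitely supported signed measure of total variation at most $B$. This follows from the Hahn–Banach and Carathéodory theorems.

Put
$$\vartheta=\sqrt{\mathcal E/2},\quad s_0=\vartheta\sqrt L,\quad \tau=(1+2\eta)\sqrt L,\quad R=\tau/\eta,\quad M=\lceil\tau R\rceil,$$
and let $\mathcal S=\{x:\vartheta\le|x|\le R\}$.

**Lemma 5.** *Assume $\mathcal E\le\eta^2L/32$.*

*(a) If $\deg P\le M$ and $|P|\le1$ on $\mathcal S$, then for $|x|\le\vartheta$,*
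$$|P(x)|\le Ce^{(1+4\eta)s_0},\qquad |P'(x)|\le C\sqrt L\,e^{(1+4\eta)s_0}.$$

*(b) Let $f_x=f+xv+\kappa x^2e$ be a curve of patterns, with $v,e$ orthonormal and $\kappa\sqrt L\to0$. Identify measures in $x$ with their images on the curve. Let $\zeta$ be a signed measure on $[-R,R]$ that annihilates all polynomials of degree at most $M$. Then there is a finitely supported probability measure $\pi$ on $\vartheta\mathbb Z$ with*
$$\int p_\zeta^2/p_\pi\le C_\eta\|\zeta\|^2K_0^{-1-\eta}.$$

**Proof.** (a) The function $P(x)^2+P(-x)^2$ is a polynomial of degree at most $M$ in $x^2$. It is bounded by $2$ for $x^2\in[\vartheta^2,R^2]$. Chebyshev's bound gives, on $[-R,R]$,
$$|P|\le\sqrt2\Big(\frac{R+\vartheta}{R-\vartheta}\Big)^{M/2}\le\sqrt2\,e^{(1+\eta)\tau\vartheta}\le\sqrt2\,e^{(1+4\eta)s_0},$$
where we used $\vartheta/R\le\eta^2/8$. Bernstein's inequality on $[-R,R]$ gives the bound on $P'$.

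(b) For fixed $y$, the function $\varphi\mapsto p_{f_{R\cos\varphi}}(y)$ is even, periodic and entire. Its Fourier series up to order $M$ is a polynomial of degree at most $M$ in $x=R\cos\varphi$, which $\zeta$ annihilates. We bound the remaining Fourier coefficients by shifting the contour by $\mathrm i\eta$. With $w=R\cos(\varphi+\mathrm i\eta)$ and $\varphi$ uniform over a period, this gives
$$|p_\zeta(y)|\le C_\eta\|\zeta\|\,e^{-\eta M}\,\mathbb E_\varphi|p_{f_w}(y)| .$$

Here $\eta M\ge\tau^2$ and $|p_{f_w}|=e^{\|\operatorname{Im}f_w\|^2/2}p_{\operatorname{Re}f_w}$. Since $|\operatorname{Im}w|\le R\sinh\eta\le(1+\eta^2)\tau$ and $\kappa R\to0$, we have $\|\operatorname{Im}f_w\|^2\le(1+\eta)\tau^2$. Thus
$$|p_\zeta|\le C_\eta\|\zeta\|\,e^{-(1-\eta)\tau^2/2}\,\mathbb E_\varphi\, p_{\operatorname{Re}f_w}.$$

Let $x(\varphi)$ be a point of $\vartheta\mathbb Z$ nearest to $\operatorname{Re}w$, and let $\pi$ be its law. Then
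$$\|\operatorname{Re}f_w-f_{x(\varphi)}\|\le\vartheta+C|\kappa|R^2\le\eta\tau .$$
Use Cauchy–Schwarz and the identity $\int p_f^2/p_{f'}=e^{\|f-f'\|^2}$ to obtain
$$\int p_\zeta^2/p_\pi\le C_\eta\|\zeta\|^2e^{-(1-2\eta)\tau^2}.$$
Finally, $(1-2\eta)(1+2\eta)^2\ge1+\eta$ for $\eta\le1/10$. ∎

### Appendix D: Proofs of Theorems 2.1(2) and 2.2

Countability passes to subsequences, so it is enough to refute it along one. We may therefore assume that $\mathcal EL$ is bounded or tends to infinity.

**The case $\mathcal EL=O(1)$.** Take $\eta=1/10$, $H=\alpha$ and $f_x=x\operatorname{sign}(\cdot)/\sqrt{2\alpha}$. This pattern is admissible if $x=0$ or $|x|\ge\vartheta$.

By Lemma 5(a) and duality, there is a finitely supported $\chi$ on $\mathcal S$ with $\|\chi\|=O(1)$ and $\int P\,d\chi=P(0)$ whenever $\deg P\le M$. In particular $\chi(\mathcal S)=1$. Put $\zeta=\chi-\delta_0$ and $\Xi=\zeta/\|\zeta\|$. Then $\Xi(N)=1/\|\zeta\|$ stays away from zero. Let $\Upsilon=\pi$ be given by Lemma 5(b) with $\kappa=0$. Lemma 4 applies with $h_1=0$.

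**The case $\mathcal EL\to\infty$.** We show that $\Theta$ is not countable if, for some fixed $\eta\le1/10$,
$$\mathcal E\le\eta^2L/32\qquad\text{and}\qquad 2(1+6\eta)s_0\le\log(\rho/L). \tag{A.6}$$

The idea is to surround a weak jump by a random number of short bumps. When a bump is present, the weak jump violates the energy condition, and we absorb it into the nearest bumps. The count then contains the indicator that there is no bump. We show that the mean of this indicator cannot be estimated, and that the absorption can be hidden.

*Step 1: patterns.* Put $H=\lfloor n/(2K_0+2)\rfloor\ge\alpha\rho/6$, and
$$M'=\lceil4L\rceil,\qquad \Lambda=1+100M'^2,\qquad m=\lceil1/\mathcal E\rceil,\qquad q=\lceil128\,\mathcal E^2e^{8+8\mathcal E}\Lambda^2/L\rceil .$$
Then $q\asymp s_0^4e^{8\mathcal E}L$ and $qm\ge2\Lambda$. The first condition in (A.6) gives $4\mathcal E\le\eta s_0$. The second then gives
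$$\alpha q/H\le Cs_0^4e^{-2(1+5\eta)s_0}\to0. \tag{A.7}$$

For $0\le i<q$, let $u_i=2\alpha(q+i)$. Let $e_i$ be the odd pattern whose positive half equals $(2\alpha)^{-1/2}$ on $(u_i,u_i+\alpha]$ and zero elsewhere. The $e_i$ are orthonormal. By (A.7), their supports are more than $\alpha$ away from $\pm H$. With $\beta=\sqrt{\mathcal E/H}$, define
$$f^\omega=\frac\beta2\operatorname{sign}(\cdot)+\sqrt{8\mathcal E}\sum_i\omega_ie_i .$$

For $0\le\lambda\le qm$, let $Q_\lambda$ be the following law of $\omega$. The coordinates are independent, and $\omega_i=\pm\sqrt{B_i}$, with a fair sign and $B_i\sim\operatorname{Bin}(m,\lambda/(qm))$. Write $|\omega|$ for the number of nonzero coordinates. The pattern $f^0$ is admissible and has one jump.

*Step 2: the chance of no bump is not determined by moments.* Define
$$\bar N(\lambda)=\mathbb E_{Q_\lambda}\big(4|\omega|+1\{\omega=0\}\big).$$
Then $\bar N(0)=1$ and $0\le\bar N(\lambda)\le1+4\lambda$. For fixed $\lambda$, $\bar N(\lambda)\to4\lambda+e^{-\lambda}$.

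Suppose that a polynomial $P$ of degree at most $M'$ satisfied $|P-\bar N|\le(1+\lambda)/100$ on $[0,\Lambda]$. On $[1,\Lambda]$, the polynomial $G(\lambda)=\{P(\lambda)-P(0)\}/\lambda$ would be within $0.03$ of $\{\bar N(\lambda)-1\}/\lambda$, so $|G|\le5$. Markov's inequality would give $|G'|\le10M'^2/(\Lambda-1)=0.1$. But
$$G(2)-G(1)\ge(1-e^{-1})^2/2-0.06-o(1)>0.1 .$$
So there is no such $P$.

Apply duality to the span of $\bar N$ and these polynomials, all divided by $1+\lambda$. We obtain a finitely supported signed measure $\Psi$ on $[0,\Lambda]$ that annihilates polynomials of degree at most $M'$ and satisfies
$$\int(1+\lambda)\,d|\Psi|\le1,\qquad\int\bar N\,d\Psi=\frac1{100}. \tag{A.8}$$

*Step 3: the data reveal only those moments.* The ratio
$$\mathcal L_\lambda=\sum_\omega Q_\lambda(\omega)\,p_{f^\omega}/p_{f^0}$$
is a polynomial in $\lambda$ with values in $L^2(p_{f^0})$. For complex $\lambda$,
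$$\|\mathcal L_\lambda\|^2=\Big\{\sum_{j\ge0}\frac{(8\mathcal E)^{2j}}{(2j)!}|b_j(\lambda)|^2\Big\}^q,$$
where $b_j(\lambda)=\mathbb EB_0^j$ is a polynomial in $\lambda$ with nonnegative coefficients.

Let $B,B'$ be independent $\operatorname{Bin}(m,2\Lambda/(qm))$ variables. For $|\lambda|\le2\Lambda$, it follows that
$$\|\mathcal L_\lambda\|^2\le\{\mathbb E\cosh(8\mathcal E\sqrt{BB'})\}^q\le\exp\{32\,\mathcal E^2e^{8+8\mathcal E}(2\Lambda)^2/q\}\le e^L .$$
Here we used $\cosh x\le1+x^2e^x/2$ for $x\ge0$, and $8\mathcal Em\le8+8\mathcal E$.

By Cauchy's estimates, on $[0,\Lambda]$ the ratio $\mathcal L_\lambda$ is within $e^{L/2}2^{-M'}\le K_0^{-2}$ of its Taylor polynomial of degree $M'$. Therefore
$$h_1=\int\sum_\omega Q_\lambda(\omega)\,p_{f^\omega}\,d\Psi\qquad\text{satisfies}\qquad\int|h_1|\le K_0^{-2}. \tag{A.9}$$

*Step 4: absorbing the weak jump.* Fix $\omega\ne0$. Let $i$ be its first nonzero coordinate and put $u=u_i$. Let $v$ be the odd pattern whose positive half equals $(2u)^{-1/2}$ on $(0,u]$ and zero elsewhere. Set $x_\omega=\vartheta\sqrt{u/H}$ and
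$$f^\omega_x=f^\omega+(x-x_\omega)v+\kappa(x^2-x_\omega^2)e_i,\qquad \kappa=\frac{\alpha\operatorname{sign}(\omega_i)}{2u\vartheta}.$$
This curve passes through $f^\omega$ at $x=x_\omega$. The vectors $v,e_i$ are orthonormal, and $|\kappa|\sqrt L\le Cs_0^{-5}\to0$ uniformly in $\omega$.

We check admissibility. Write $\nu=\sqrt{\mathcal E/\alpha}\ge\beta$. The level of $f_x^\omega$ on $(0,u]$ is $y=x/\sqrt{2u}$, so the central jump has energy $(2y)^2u=2x^2$. The level on $(u,u+\alpha]$ is
$$\beta/2+\operatorname{sign}(\omega_i)\{2\nu|\omega_i|+(y^2-\beta^2/4)/\nu\}.$$
Since $y^2/\nu-|y|\ge-\nu/4$, the jump at $u$ has size at least
$$2\nu+y^2/\nu-|y|-\beta/2-\beta^2/(4\nu)\ge\nu .$$
The other bump edges also have jumps of size at least $\nu$, and all spacings are at least $\alpha$. Hence:

- $f_0^\omega$ is admissible, with $4|\omega|$ jumps;
- for $|x|\ge\vartheta$, $f_x^\omega$ is admissible, with $4|\omega|+1$ jumps.

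By Lemma 5(a) and duality, there is a finitely supported $\chi_\omega$ on $\mathcal S$ such that
$$\int P\,d\chi_\omega=P(x_\omega)-P(0)\qquad\text{whenever }\deg P\le M .$$
It has total mass zero. By (A.7), it can be chosen with
$$\|\chi_\omega\|\le Cx_\omega\sqrt L\,e^{(1+4\eta)s_0}\le Cs_0^3e^{-\eta s_0}\le1 .$$
Thus $\zeta_\omega=\delta_0+\chi_\omega-\delta_{x_\omega}$ meets the conditions of Lemma 5(b), with $\|\zeta_\omega\|\le3$. Let $\pi_\omega$ be the measure given by that lemma. Its image is supported on admissible patterns.

*Step 5: conclusion.* Let $\xi_0$ be the unit mass at $f^0$. For $\omega\ne0$, let $\xi_\omega$ be the image of $\delta_0+\chi_\omega$ on the curve $f_x^\omega$. Define
$$\Xi=\int\sum_\omega Q_\lambda(\omega)\,\xi_\omega\,d\Psi,\qquad \Upsilon=\int\sum_{\omega\ne0}Q_\lambda(\omega)\,\pi_\omega\,d|\Psi| .$$
Then $\Xi$ has total mass zero, $\|\Xi\|\le2$ and $\|\Upsilon\|\le1$.

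The count $N$ is constant on the support of $\chi_\omega$, which has mass zero. So $\Xi(N)=\int\bar N\,d\Psi=1/100$. Since $\mathbb E|\omega|\le\lambda$ and $\mathbb E|\omega|^2\le\lambda+\lambda^2$, (A.8) gives
$$(|\Xi|+\Upsilon)(N)\le C,\qquad (|\Xi|+\Upsilon)(N^2)\le C\Lambda=o(K_0).$$

Finally, $p_\Xi=h_1+h_2$, where $h_2=\int\sum_{\omega\ne0}Q_\lambda(\omega)p_{\zeta_\omega}\,d\Psi$. Cauchy–Schwarz and Lemma 5(b) give
$$\int h_2^2/p_\Upsilon\le C_\eta K_0^{-1-\eta}.$$
Together with (A.9), this verifies the conditions of Lemma 4. So (A.6) rules out countability.

**Completion of Theorem 2.1(2).** Suppose that $\mathcal EL\to\infty$ and $\mathcal E\le(1-\delta)\mathcal E^*$. Then $\mathcal E=o(L)$ and
$$2s_0=\sqrt{2\mathcal EL}\le\sqrt{1-\delta}\,\log(\rho/L).$$
Hence (A.6) holds for small $\eta$. ∎

**Completion of Theorem 2.2.** The class grows as $\mathcal E$ decreases, so we may take $\mathcal E=c\log(n/\alpha)$. Along a subsequence, one of two cases holds.

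If $\rho\le K_0^2$, then $cL\le\mathcal E\le3cL$. For $c$ small in terms of $a$, (A.6) holds with $\eta=1/10$.

If $\rho>K_0^2$, take $H$ as in Step 1. Choose $q\asymp\rho$ intervals of length $\alpha$ in $(-H,H]$ with integer endpoints, at distance at least $3\alpha$ from each other and from the ends. Let $\Pi$ be the law of a single bump of height $\sqrt{\mathcal E/\alpha}$ on a uniformly chosen one of these intervals. Put $\Xi=\Pi-\delta_0$ and $\Upsilon=\delta_0$. Then $\Xi(N)=2$, and for $c\le1/6$,
$$\int p_\Xi^2/p_0=(e^{\mathcal E}-1)/q\le C\rho^{-3/4}=o(1/K_0).$$
Lemma 4 applies. ∎

### Appendix E: Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** Concatenate $\lceil K_0/2\rceil$ independent patterns from the single-bump law $\Pi$ just defined, and set the rest of the mean to zero. Then $\mu\in\Theta$, $K\le K_0+1$ and every $\Delta_k=\alpha$.

Call a candidate interval *marked* if it lies within $\alpha$ of $\hat{\mathcal Z}$. There are at most $C_0K_0$ marked intervals. So for any $A>0$, at most $C_0K_0/A$ blocks contain more than $A$ of them.

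Fix a block. Consider the event that it has at most $A$ marks and that its chosen interval is marked. If its bump is drawn but not added to the data, this event has probability at most $A/q$. The likelihood ratio for adding the bump has second moment $e^{\mathcal E}$. By Cauchy–Schwarz, the true probability is at most $(e^{\mathcal E}A/q)^{1/2}$.

The expected number of located changes, averaged over the prior, is therefore at most
$$2C_0K_0/A+2K_0(e^{\mathcal E}A/q)^{1/2}.$$
This is $o(K_0)$ for $A=(qe^{-\mathcal E})^{1/2}$. ∎

**Proof of Theorem 3.2.** Put $\mathcal E=\nu^2\alpha$, so that $\Theta_\nu\subset\Theta$. The means used in the case $\mathcal EL=O(1)$ of Appendix D lie in $\Theta_\nu$. This proves necessity.

For sufficiency, use (2.2) with $J=0$. Apply (A.2) with $h=\alpha$. It gives $R_0\ge\theta$ whenever $|t-z_k|<\ell$, and $r(t-\ell,t+\ell)\ge\theta$ whenever $t$ is central. So both claims in Step 2 of Lemma 2 hold for every $k$, without (A.1) and without the restriction on $\Delta_k$. The rest of Lemma 2, Lemma 3 and the diagonal argument are unchanged. ∎

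### Appendix F: Proof of Theorem 4.1

Constants may now depend on the fourth moment bound. The first $\alpha$ observations have a common mean, and (2.2) does not use them. Since $\alpha\ge K_0$, Chebyshev's inequality shows that
$$|\sigma^2/\hat\sigma^2-1|\le K_0^{-(1-\eta)/2}$$
with probability tending to one. Condition on such a value of $\hat\sigma$.

The rescaled mean $\mu'=\mu/\hat\sigma$ has energies at least $(1-\eta)\mathcal E$ relative to unit variance. For small $\eta$, Lemma 2 applies to it as in Appendix B. The variance bound of Lemma 3 also applies. It remains to compare the mean of $\psi_t$ under the errors $\varepsilon'_i=\sigma\varepsilon_i/\hat\sigma$ with its mean under standard normal errors.

Let $w_i=\|P_t1_{(i-1,i]}\|$. Every cell has length at least $\eta\alpha$, so $w_i^2\le1/(\eta\alpha)$. Also $\sum_iw_i^2\le d\le L$. By (A.5) and Cauchy's estimates,
$$\sup_{\mathbb R^n}|\partial_i^j\psi_t|\le C\alpha^{-1}K_0^{1/2-\eta}(\sqrt L\,w_i)^j,\qquad j=2,3 .$$
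Replace the $\varepsilon_i'$ by standard normal variables one at a time, using Taylor's formula to second order. This gives
$$|\mathbb E\psi_t(\mu'+\varepsilon')-F_t(\mu')|\le C_\eta\,\alpha^{-1}K_0^{1/2-\eta}L^{5/2}\{K_0^{-(1-\eta)/2}+\alpha^{-1/2}\}.$$
The integral of this bound over $t$ is at most $C_\eta\,\rho L^{5/2}K_0^{1-\eta/2}=o(K_0)$. Thus $|\tilde K/K-1|\le C\eta+o_p(1)$ uniformly. Let $\eta\to0$ slowly. ∎

## References

Bendory, T., Boumal, N., Leeb, W., Levin, E. and Singer, A. (2019). Multi-target detection with application to cryo-electron microscopy. *Inverse Problems*, **35**, 104003.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, **39**, 1012–1041.

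Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Annals of Statistics*, **47**, 93–126.

Chan, H. P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. *Statistica Sinica*, **23**, 409–428.

Cho, H. and Kirch, C. (2022). Two-stage data segmentation permitting multiscale change points, heavy tails and dependence. *Annals of the Institute of Statistical Mathematics*, **74**, 653–684.

Davis, L. and Walther, G. (2026). An optimal false discovery rate controlling procedure for changepoint detection. arXiv:2608.00219.

Eichinger, B. and Kirch, C. (2018). A MOSUM procedure for the estimation of multiple random change points. *Bernoulli*, **24**, 526–564.

Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. *Journal of the Royal Statistical Society: Series B*, **76**, 495–580.

Fryzlewicz, P. (2014). Wild binary segmentation for multiple change-point detection. *Annals of Statistics*, **42**, 2243–2281.

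Hao, N., Niu, Y. S. and Xiao, H. (2023). Equivariant variance estimation for multiple change-point model. *Electronic Journal of Statistics*, **17**, 3811–3853.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *Journal of the Royal Statistical Society: Series B*, **70**, 461–493.

Kaiser, J. F. and Schafer, R. W. (1980). On the use of the $I_0$-sinh window for spectrum analysis. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, **28**, 105–107.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, **113**, 221–253.

Li, H., Munk, A. and Sieling, H. (2016). FDR-control in multiscale change-point segmentation. *Electronic Journal of Statistics*, **10**, 918–959.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*, **4**, 301–313.

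Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, **18**, 4335–4358.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Annals of Statistics*, **51**, 1586–1610.

Wang, D., Yu, Y. and Rinaldo, A. (2020). Univariate mean change point detection: penalization, CUSUM and optimality. *Electronic Journal of Statistics*, **14**, 1917–1961.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, **47**, 857–883.

Yao, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. *Statistics and Probability Letters*, **6**, 181–189.

Zhao, W., Zhu, X. and Zhu, L. (2020). Detecting multiple change points: a PULSE criterion. arXiv:2003.01280.
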